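# A Short Convergence Proof for Three Classes of Split-Complex Gradient Algorithms for Complex-Valued Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the convergence theorems of Xu, Zhang, and Liu (2010) for the standard, normalized, and adaptive normalized split-complex nonlinear gradient descent (SCNGD) algorithms. The error decreases monotonically, its gradient tends to zero, and the weights converge if they stay in a compact set with finitely many stationary points. The network enters through one observation: its states belong to an algebra of functions with bounded first and second derivatives. No sensitivity formula is needed, and one descent inequality serves all three algorithms. Two examples illustrate the scope of the result.

## 1 Introduction

A split-complex neuron applies a real activation function separately to the real and imaginary parts of its input. Recurrent networks of such neurons can be trained by a complex version of real-time recurrent learning (Williams & Zipser, 1989; Kechriotis & Manolakos, 1994). The learning rate may be constant, normalized, or normalized with an adaptive regularization term (Hanna & Mandic, 2003; Mandic, 2004).

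Deterministic convergence was studied for split-complex feedforward networks by Zhang, Zhang, and Wu (2009) and for real recurrent networks by Xu, Li, and Wu (2010). Xu, Zhang, and Liu (2010), cited below as XZL, treated split-complex recurrent networks with all three learning rates. Their proof uses three inductions to express the sensitivities, the state increments, and the Taylor remainders as sums of matrix products. It then estimates the remainder separately for constant and normalized rates and quotes a lemma on convergent sequences.

A more recent route is to estimate a Lipschitz constant for the gradient and then apply the classical descent lemma (Bertsekas, 1999). For recurrent networks, such estimates have been obtained on compact parameter sets (Ribeiro, Tiels, Aguirre, & Schön, 2020; Cayci & Eryilmaz, 2024) and for weight matrices of norm less than one (Vural, Ilhan, Yilmaz, Ergüt, & Kozat, 2020). Mu and Klabjan (2026) allow unbounded weights in feedforward networks, using a rate that depends on the weight norm. These works track constants through the network and obtain quantitative bounds, which are not sought here. For gradient-adapted rates, Baydin, Cornish, Martínez Rubio, Schmidt, and Wood (2018) prove convergence for convex objectives after modifying the rate so that it tends to a prescribed constant.

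The proof below makes two simplifications. First, a closure argument replaces all calculation through the network, even when the input weights are unbounded. Its nearest precedent among the works above is the use of sum and product rules for bounded Lipschitz functions by Ribeiro et al. (2020). Second, the adaptive term changes by at most a constant times the squared weight step, so the descent inequality controls it too. The descent argument itself is classical, as is the passage from vanishing steps to a single limit (Ostrowski, 1966; Ortega & Rheinboldt, 1970, section 14.1). Both are proved here, so that only elementary calculus is assumed.

Sections 2 and 3 fix the notation and the network, and sections 4 to 6 recall the algorithms. The theorems are stated in section 7, followed by examples in section 8 and a conclusion in section 9. The appendix contains the entire proof.

## 2 Some Definitions

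The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

**Definition 1.** A complex weight matrix $W$ is identified with the vector $w\in\mathbb R^n$ that lists the real parts and then the imaginary parts of its entries. The gradient of a real function of $w$ splits accordingly as $\nabla f=(\nabla_r f,\nabla_i f)$. Its Hessian is written $\nabla^2 f$.

**Definition 2.** For $\Omega\subset\mathbb R^n$, let $\mathcal B(\Omega)$ be the set of twice differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $f$, $\nabla f$, and $\nabla^2f$ are bounded on $\Omega$.

## 3 Recurrent Network with Split-Complex Activation Function

The network has $M$ neurons and $N$ inputs. Its weight matrix $W=(W_I,W_L)$ consists of input weights $W_I\in\mathbb C^{M\times N}$ and feedback weights $W_L\in\mathbb C^{M\times M}$, so $n=2M(N+M)$. Given $g:\mathbb R\to\mathbb R$ and inputs $x(t)\in\mathbb C^N$, the states $y(t)\in\mathbb C^M$ are defined by $y(0)=0$ and

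$$
s(t)=W_Ix(t)+W_Ly(t-1),\qquad y_j(t)=g(\operatorname{re}s_j(t))+i\,g(\operatorname{im}s_j(t)). \tag{3.1}
$$

The output is $y_1(t)$.

## 4 Standard SCNGD Algorithm

For training samples $\{x(t),d(t)\}_{t=1}^Q\subset\mathbb C^N\times\mathbb C$, the error is

$$
E(w)=\frac12\sum_{t=1}^Q|d(t)-y_1(t)|^2. \tag{4.1}
$$

Each algorithm moves the complex weights along $-(\nabla_rE+i\nabla_iE)$. In real coordinates this reads

$$
w^{k+1}=w^k+\Delta w^k,\qquad \Delta w^k=-\eta(k)\nabla E(w^k), \tag{4.2}
$$

with $w^0$ arbitrary. The standard algorithm uses a constant rate $\eta(k)=\eta$.

## 5 Normalized SCNGD Algorithm

Let $J_t(w)$ be the $2\times n$ matrix whose rows are the gradients of $\operatorname{re}y_1(t)$ and $\operatorname{im}y_1(t)$. For constants $\mu,\varepsilon>0$, the normalized algorithm uses

$$
\eta(k)=\frac{\mu}{S(w^k)+\varepsilon},\qquad S(w)=\sum_{t=1}^Q\|J_t(w)\|^2. \tag{5.1}
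$$

The proof is the same if $S$ is defined with the Frobenius norm.

## 6 Adaptive Normalized SCNGD Algorithm

The adaptive algorithm uses

$$
\eta(k)=\frac{\mu}{S(w^k)+\varepsilon(k)}, \tag{6.1}
$$

$$
\varepsilon(k+1)=\varepsilon(k)-\frac{\rho(k+1)}{\mu}\,\eta(k)^2\,\nabla E(w^{k+1})^T\nabla E(w^k). \tag{6.2}
$$

This is equation 6.10 of XZL, with its denominator expressed through $\eta(k)$. XZL take $\rho(k)=O(1/k)$. We require only $\bar\rho=\sup_k|\rho(k)|<\infty$.

## 7 Convergence Analysis

The assumptions are as follows.

**A1.** The function $g$ is twice differentiable, and $g$, $g'$, $g''$ are bounded on $\mathbb R$.

**A2.** For some $R$, all iterates lie in $\Omega=\{w:\|W_L\|\le R\}$.

**A3.** The iterates lie in a compact set $\Phi$ for which $\Phi_0=\{w\in\Phi:\nabla E(w)=0\}$ is finite.

**Remark 1.** Assumptions A1 and A3 are those of XZL. Assumption A2 restricts only the feedback weights, so it holds in particular when all weights are bounded. The set $\Omega$ is convex but not compact, and $g''$ need not be continuous.

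Lemma 1 in the appendix shows that $H=\sup_\Omega\|\nabla^2E\|$ is finite. This number depends only on $g$, $R$, the network size, and the samples. Fix any constant

$$
C>H/2,\qquad\text{and put}\qquad \beta=C-H/2>0. \tag{7.1}
$$

**Theorem 1.** *Assume A1 and A2. If $0<\eta<1/C$, the standard algorithm satisfies:*

*a. $E(w^{k+1})\le E(w^k)$ for all $k\ge0$.*

*b. $\|\nabla_rE(w^k)\|\to0$ and $\|\nabla_iE(w^k)\|\to0$.*

*c. If A3 also holds, then $w^k\to w^*$ for some $w^*\in\Phi_0$.*

**Theorem 2.** *Assume A1 and A2. Statements a to c hold for the normalized algorithm if $\varepsilon>\mu C$, and for the adaptive algorithm if $\varepsilon(k)>\mu C$ for all $k$. The latter condition is automatic when*

$$
\varepsilon(0)>\mu C+D,\qquad D=\frac{3\bar\rho\,E(w^0)}{\mu\beta}. \tag{7.2}
$$

**Remark 2.** The conditions $\eta<1/C$, $\varepsilon>\mu C$, and $\varepsilon(k)>\mu C$ are equations A.13, A.25, and A.26 of XZL, where $C$ is a constant that is only asserted to exist. Theorems 1 and 2 therefore contain their two theorems.

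Defining $C$ through the Hessian costs nothing. Suppose instead that $C=C_0+\beta$, where $\beta>0$ is arbitrarily small and $C_0$ satisfies their remainder estimate A.11 or A.22. Their rate condition A.13 or A.24 then gives the decrease by $\beta\|\Delta w^k\|^2$ in inequality A.2 below. The rest of our proof applies unchanged, with $1+H/C$ in place of the factor 3.

**Remark 3.** Equations A.27 to A.30 of XZL aim to secure $\varepsilon(k)>\mu C$ by restricting $\rho(k)$ in terms of the iterates. Condition 7.2 replaces that step. It holds for any $\varepsilon(0)>\mu C$ if $\bar\rho$ is small enough, and for any bounded sequence $\rho(k)$ if $\varepsilon(0)$ is large enough.

## 8 Examples

Take $M=N=Q=1$, $x(1)=2$, and $d(1)=0$, and write $W_I=a+ib$. Then

$$
E=\tfrac12\left(g(2a)^2+g(2b)^2\right).
$$

The feedback weight never changes, so A2 holds.

For $g=\sin$ we have $H=4$, and theorem 1 covers every $\eta<1/2$. If $\eta>1/2$, the intermediate value theorem gives $a\in(0,\pi/4)$ with $\eta\sin4a=2a$. Starting from $W_I=a$, the input weight alternates between $a$ and $-a$, and statement b fails. Thus the threshold $2/H$ cannot be raised in general.

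For $g(u)=1/(1+e^{-u})$ we have $\partial E/\partial a>0$ everywhere, so there is no stationary point. For $\eta<2/H$, statement b therefore forces $|W_I^k|\to\infty$. Thus statements a and b cover runs that leave every compact set, and A3 cannot simply be omitted from statement c.

## 9 Conclusion

The convergence of all three algorithms follows from one closure property and one descent inequality. The same inequality bounds the total variation of the adaptive term, which keeps the adaptive learning rate away from zero and yields the initial condition 7.2. As in XZL, boundedness of the feedback weights remains a hypothesis.

## Appendix: Proofs of Results

### A.1 Convergence Analysis for the Standard Algorithm

**Lemma 1.** *Under A1, both $H=\sup_\Omega\|\nabla^2E\|$ and $\bar S=\sup_\Omega S$ are finite.*

**Proof.** By the sum and product rules, $\mathcal B=\mathcal B(\Omega)$ is closed under addition and multiplication. It contains the constants and the real and imaginary parts of the entries of $W_L$.

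Suppose $h=\ell+f$, with $\ell$ linear and $f\in\mathcal B$. Then $\nabla h$ and $\nabla^2h$ are bounded on $\Omega$, although $h$ need not be. Hence $g(h)\in\mathcal B$, by A1 and the identities

$$
\nabla[g(h)]=g'(h)\nabla h,\qquad \nabla^2[g(h)]=g''(h)\nabla h\,\nabla h^T+g'(h)\nabla^2h.
$$

If the real and imaginary parts of all components of $y(t-1)$ lie in $\mathcal B$, then those of $s(t)=W_Ix(t)+W_Ly(t-1)$ have the form $\ell+f$, so those of $y(t)$ lie in $\mathcal B$. Since $y(0)=0$, this holds for every $t$. In particular, each $J_t$ is bounded on $\Omega$. Also $E\in\mathcal B$, because it is a polynomial in these functions. ∎

**Proof of Theorem 1.** We prove statements a to c for any rates satisfying

$$
0<\eta_*\le\eta(k)<1/C\quad\text{for all }k, \tag{A.1}
$$

where $\eta_*$ is a constant. The standard algorithm is the case $\eta(k)=\eta_*=\eta$.

(a) The segment from $w^k$ to $w^{k+1}$ lies in the convex set $\Omega$. Taylor's formula with Lagrange remainder gives

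$$
\begin{aligned}
E(w^{k+1})-E(w^k)&\le\nabla E(w^k)^T\Delta w^k+\frac H2\|\Delta w^k\|^2\\
&=-\left(\frac1{\eta(k)}-\frac H2\right)\|\Delta w^k\|^2\le-\beta\|\Delta w^k\|^2.
\end{aligned}\tag{A.2}
$$

(b) Summing and using $E\ge0$, we obtain

$$
\sum_{k<K}\|\Delta w^k\|^2\le E(w^0)/\beta. \tag{A.3}
$$

This bound uses only $0<\eta(k)<1/C$ for $k<K$. Under condition A.1 it holds for every $K$, so $\Delta w^k\to0$ and $\|\nabla E(w^k)\|\le\|\Delta w^k\|/\eta_*\to0$.

(c) Since $\Phi$ is compact, every subsequence of $\{w^k\}$ has a limit point in $\Phi$. By statement b and the continuity of $\nabla E$, that point lies in $\Phi_0$. Hence $\Phi_0$ is nonempty and $\operatorname{dist}(w^k,\Phi_0)\to0$. Let $v^k$ be a point of $\Phi_0$ nearest to $w^k$. Then

$$
\|v^{k+1}-v^k\|\le\|v^{k+1}-w^{k+1}\|+\|\Delta w^k\|+\|w^k-v^k\|\to0.
$$

As $\Phi_0$ is finite, $v^k$ is eventually equal to a single point $w^*$, and so $w^k\to w^*$. ∎

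### A.2 Convergence Analysis for the Normalized Algorithm

**Proof of Theorem 2, normalized case.** We have $\mu/(\bar S+\varepsilon)\le\eta(k)\le\mu/\varepsilon<1/C$, which is condition A.1. ∎

### A.3 Convergence Analysis for the Adaptive Algorithm

**Proof of Theorem 2, adaptive case.** Suppose that $\varepsilon(k)>\mu C$ for all $k<K$. For these $k$ we have $0<\eta(k)<1/C$, and hence $H\eta(k)<2$. The mean value inequality for $\nabla E$ on $\Omega$ gives

$$
\eta(k)\|\nabla E(w^{k+1})\|\le\eta(k)\|\nabla E(w^k)\|+H\eta(k)\|\Delta w^k\|\le3\|\Delta w^k\|.
$$

By equation 6.2, the Cauchy–Schwarz inequality, and inequality A.3,

$$
|\varepsilon(K)-\varepsilon(0)|\le\sum_{k<K}|\varepsilon(k+1)-\varepsilon(k)|\le\frac{3\bar\rho}{\mu}\sum_{k<K}\|\Delta w^k\|^2\le D. \tag{A.4}
$$

If $\varepsilon(k)>\mu C$ for all $k$, it follows that $\mu/(\bar S+\varepsilon(0)+D)\le\eta(k)<1/C$ for all $k$. This is condition A.1, so statements a to c hold.

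Finally, assume condition 7.2. Then $\varepsilon(0)>\mu C$, and whenever $\varepsilon(k)>\mu C$ for all $k<K$, inequality A.4 gives $\varepsilon(K)\ge\varepsilon(0)-D>\mu C$. By induction, every step is well defined and $\varepsilon(k)>\mu C$ for all $k$. ∎

## References

Baydin, A. G., Cornish, R., Martínez Rubio, D., Schmidt, M., & Wood, F. (2018). Online learning rate adaptation with hypergradient descent. In *International Conference on Learning Representations*. arXiv:1703.04782.

Bertsekas, D. P. (1999). *Nonlinear programming* (2nd ed.). Belmont, MA: Athena Scientific.

Cayci, S., & Eryilmaz, A. (2024). *Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis*. arXiv:2402.12241.

Hanna, A. I., & Mandic, D. P. (2003). A fully adaptive normalized nonlinear gradient descent algorithm for complex-valued nonlinear adaptive filters. *IEEE Transactions on Signal Processing, 51*(10), 2540–2549.

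Kechriotis, G., & Manolakos, E. S. (1994). Training fully recurrent neural networks with complex weights. *IEEE Transactions on Circuits and Systems II, 41*(3), 235–238.

Mandic, D. P. (2004). A generalized normalized gradient descent algorithm. *IEEE Signal Processing Letters, 11*(2), 115–118.

Mu, S., & Klabjan, D. (2026). *Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness*. arXiv:2608.11479.

Ortega, J. M., & Rheinboldt, W. C. (1970). *Iterative solution of nonlinear equations in several variables*. New York: Academic Press.

Ostrowski, A. M. (1966). *Solution of equations and systems of equations* (2nd ed.). New York: Academic Press.

Ribeiro, A. H., Tiels, K., Aguirre, L. A., & Schön, T. B. (2020). Beyond exploding and vanishing gradients: Analysing RNN training using attractors and smoothness. In *Proceedings of AISTATS*, PMLR 108. arXiv:1906.08482.

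Vural, N. M., Ilhan, F., Yilmaz, S. F., Ergüt, S., & Kozat, S. S. (2020). *Achieving online regression performance of LSTMs with simple RNNs*. arXiv:2005.08948.

Williams, R. J., & Zipser, D. (1989). A learning algorithm for continually running fully recurrent neural networks. *Neural Computation, 1*(2), 270–280.

Xu, D., Li, Z., & Wu, W. (2010). Convergence of gradient method for a fully recurrent neural network. *Soft Computing, 14*, 245–250.

Xu, D., Zhang, H., & Liu, L. (2010). Convergence analysis of three classes of split-complex gradient algorithms for complex-valued recurrent neural networks. *Neural Computation, 22*(10), 2655–2677.

Zhang, H., Zhang, C., & Wu, W. (2009). Convergence of batch split-complex backpropagation algorithm for complex-valued neural networks. *Discrete Dynamics in Nature and Society, 2009*, Article 329173.
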